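# WHEN IS THE VISCOSITY TERM NEEDED? STRONG CONVERGENCE OF PROXIMAL SPLITTING ALGORITHMS WITH A PRESCRIBED REGULARIZER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contraction $h$ in the algorithm

$$x_{n+1}=\alpha_nh(x_n)+\beta_nx_n+\mu_n\,\mathrm{prox}_{\lambda_ng}(I-\lambda_n\nabla f)x_n+e_n$$

is there to force strong convergence to a minimizer of $f+g$ in a Hilbert space. We ask for which convex regularizers $g$ it can be omitted. We treat the forward-backward method, FISTA and the Douglas–Rachford method, for solvable problems and with parameters in compact subsets of their usual ranges. Each method converges strongly for every convex $f$ with Lipschitz gradient if and only if $\mathrm{prox}_g$ is demicompact. For least squares, $f(x)=\frac12\|Ax-b\|^2$, the answer is different, and we determine it for the standard families of regularizers. Let $1\le p<\infty$. For $\sum_iw_i|x_i|^p$ on $\ell^2$ with $w_i>0$, strong convergence holds for all $A,b$ exactly when $p>1$ or $\inf_iw_i>0$. For $\int_\Omega|\nabla x|^p$ on $L^2(\Omega)$, with $\Omega\subset\mathbb R^d$ a bounded Lipschitz domain, it holds exactly when $p>1$ or $d\le2$. In particular, it can fail for total variation in dimension three. It can also fail for the $L^1$ penalty and for the nonnegativity constraint. These failures occur from the starting point $0$, for a specially constructed injective Hilbert–Schmidt operator $A$.

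*2020 Mathematics Subject Classification:* 47J25, 47H09, 65J22, 90C25.

*Keywords:* Proximal gradient algorithm, viscosity approximation, strong convergence, demicompact mapping, iterative thresholding, total variation.

## 1. Introduction and preliminaries

Let $H$ be a real Hilbert space and $\Gamma_0(H)$ the class of proper lower semicontinuous convex functions on $H$. For $L>0$, let $\mathcal F_L$ be the class of convex differentiable functions on $H$ with $L$-Lipschitz gradient. We study the problem

$$\min_{x\in H}\ f(x)+g(x),\qquad f\in\mathcal F_L,\quad g\in\Gamma_0(H),\tag{1.1}$$

whose solution set is denoted by $S$. In applications the regularizer $g$ comes from a short list, while $f$ changes with the measurements. Most often $f(x)=\frac12\|Ax-b\|^2$ for a bounded linear operator $A$.

Put $V_\lambda=\mathrm{prox}_{\lambda g}(I-\lambda\nabla f)$. In 2005, Combettes and Wajs [12] developed for signal recovery the relaxed forward-backward method (FB):

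$$x_{n+1}=(1-\rho_n)x_n+\rho_nV_{\lambda_n}x_n.\tag{1.2}$$

In 2009, Beck and Teboulle [7] introduced its accelerated form (FISTA), in which $y_0=x_0$, $t_0=1$ and

$$x_{n+1}=V_{1/L}y_n,\quad t_{n+1}=\frac{1+\sqrt{1+4t_n^2}}2,\quad y_{n+1}=x_{n+1}+\frac{t_n-1}{t_{n+1}}(x_{n+1}-x_n).\tag{1.3}$$

The older Douglas–Rachford method (DR) of Lions and Mercier [19] starts from $s_0\in H$ and reads

$$x_n=\mathrm{prox}_{\lambda g}s_n,\qquad s_{n+1}=s_n+\mathrm{prox}_{\lambda f}(2x_n-s_n)-x_n.\tag{1.4}$$

If $S\ne\emptyset$, all three methods converge weakly; for FISTA this is recent [8, 18]. The examples of Baillon [3], Güler [16] and Hundal [17] showed that methods of this kind need not converge strongly. Xu [23] gave such an example for gradient projection, and examples for FISTA [24] and for Cesàro means of alternating projections [6] appeared in 2026. To restore strong convergence, Duan and Gao [14] studied the viscosity algorithm

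$$x_{n+1}=\alpha_nh(x_n)+\beta_nx_n+\mu_nV_{\lambda_n}x_n+e_n,\qquad\alpha_n+\beta_n+\mu_n=1,\tag{1.5}$$

where $h$ is a contraction. Their main conditions are $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum\|e_n\|<\infty$.

The classical counterexamples use a function or a cone built for the purpose. They do not tell us whether (1.5) is needed for a given regularizer, and sometimes it is not. Daubechies, Defrise and De Mol [13] proved that iterative thresholding converges strongly for least squares with $g(x)=\sum_iw_i|x_i|^p$, provided that $1\le p\le2$ and $\inf_iw_i>0$. Combettes and Pesquet [11] extended this to thresholding intervals containing a common neighborhood of $0$. Compactness conditions on $g$ or $\partial g$ are also known to be sufficient [2, 12, 21], and FISTA converges strongly for quadratic problems with affine constraints [4]. For least squares with a general convex constraint, the basic theorem of Eicke [15] gives weak convergence.

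In this paper we fix $g$ and let the data term vary. We obtain the following results.

1. For each of the three methods, demicompactness of $\mathrm{prox}_g$ is necessary and sufficient for strong convergence on all solvable problems (1.1) (Theorem 2.1). Sufficiency is known in substance. The new part is necessity, which holds for every $g$.
2. For least squares we give a geometric condition on $g$ that produces counterexamples in separable spaces (Theorem 2.3). We also give a symmetry condition that produces strong convergence without compactness (Theorem 2.5).
3. Together these results decide the least squares question for weighted $\ell^p$ penalties with positive weights, $L^p$ and gradient penalties, total variation and the nonnegativity constraint (Theorem 2.6). Thus the hypothesis $\inf_iw_i>0$ of [13] is necessary for $p=1$ and superfluous for $p>1$. We know of no earlier counterexample for soft thresholding or total variation.
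4. The same alternatives hold for (1.5) when $\sum\alpha_n<\infty$ (Corollary 2.7).

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence, and put $t_\pm=\max\{\pm t,0\}$. The numbers $L>0$ and $\kappa\in(0,\frac12]$ are fixed but arbitrary. The parameters of (1.2) and (1.4) always satisfy

$$\kappa\le\lambda_nL\le2-2\kappa,\qquad\kappa\le\rho_n\le1,\qquad\kappa\le\lambda L\le1/\kappa.\tag{1.6}$$

**Definition 1.1.** A mapping $T:H\to H$ is *demicompact* [21] if every bounded sequence $\{y_n\}$ for which $\{y_n-Ty_n\}$ converges strongly has a strongly convergent subsequence. A function $g\in\Gamma_0(H)$ has the *Kadec–Klee property* at $\bar x\in\mathrm{dom}\,g$ if $x_n\rightharpoonup\bar x$ and $g(x_n)\to g(\bar x)$ imply $x_n\to\bar x$.

**Lemma 1.2.** ([5], [7]) *Let $f\in\mathcal F_L$, $g\in\Gamma_0(H)$ and $x,z\in H$.*

(i) *We have*
$$\tfrac1{2L}\|\nabla f(x)-\nabla f(z)\|^2\le f(z)-f(x)-\langle\nabla f(x),z-x\rangle\le\tfrac L2\|z-x\|^2.$$
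*Consequently, if $f\ge0$, then $\|\nabla f(x)\|^2\le2Lf(x)$ and $f(z)\le2f(x)+L\|z-x\|^2$.*

(ii) *If $p=\mathrm{prox}_{\lambda g}x$, then $\langle x-p,z-p\rangle\le\lambda(g(z)-g(p))$.*

(iii) *For $0<\lambda<2/L$, the mapping $V_\lambda$ is nonexpansive with fixed point set $S$. For $p=V_{1/L}x$,*
$$(f+g)(p)\le(f+g)(z)+\tfrac L2\big(\|x-z\|^2-\|p-z\|^2\big).$$

For $\bar v\in\partial g(\bar x)$ we put

$$\tilde g(y)=g(\bar x+y)-g(\bar x)-\langle\bar v,y\rangle.$$

If $\bar x\in S$, we take $\bar v=-\nabla f(\bar x)$ and also put

$$\tilde f(y)=f(\bar x+y)-f(\bar x)+\langle\bar v,y\rangle,\qquad G=\tilde f+\tilde g.$$

Both $\tilde f$ and $\tilde g$ are nonnegative and vanish at $0$, and $\{G=0\}=S-\bar x$. The points $x_n-\bar x$ are the iterates of the same method for the pair $(\tilde f,\tilde g)$. In DR, the point $s_n$ is replaced by $s_n-\bar x-\lambda\bar v$. We call this change *centering at $\bar x$*.

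The next lemma puts the standard energy estimates for the three methods in a common form.

**Lemma 1.3.** *Center the problem at $\bar x\in S$, and let $u_0$ be the centered starting point. For each method there are $M>0$ and weights $\tau_n>0$, depending only on $L$ and $\kappa$, with $\sigma_m=\sum_{n<m}\tau_n\to\infty$, such that the following hold.*

(i) *There are $u_n\in H$ and $P_n\ge0$, with $P_0=0$, such that $E_n(z)=\|u_n-z\|^2+P_n$ satisfies*
$$E_{n+1}(z)\le E_n(z)+\tau_nG(z)\qquad(z\in H).\tag{1.7}$$
*In particular, $\|u_n\|\le\|u_0\|$.*

(ii) *For $m\ge1$ put $\hat u_m=\sigma_m^{-1}\sum_{n=1}^m\tau_{n-1}u_n$. There is $q_m\in H$ with*
$$G(q_m)+\|q_m-\hat u_m\|^2\le M\|u_0\|^2/\sigma_m.\tag{1.8}$$

(iii) *There are $p_n\in H$ with $p_n-x_n\to0$ and $G(p_n)\to0$, where $x_n$ denotes the centered iterate. For FISTA, $p_n=q_n=\hat u_n=x_n$ when $n\ge1$. For FB and DR, $\tau_n=\tau$ is constant, $P_n=0$, and*
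$$\sum_n\big(G(p_n)+\|p_n-u_n\|^2\big)<\infty.$$
*For FB, $u_n=x_n$.*

(iv) *The sequence $\{x_n\}$ converges weakly to a solution.*

*Proof.* For FB and DR we prove that, for some $\tau,c>0$ depending only on $L$ and $\kappa$,

$$\|u_{n+1}-z\|^2\le\|u_n-z\|^2+\tau G(z)-c\big(G(p_n)+\|p_n-u_n\|^2\big).\tag{1.9}$$

Summing (1.9) with $z=0$ and using convexity then gives (i)–(iii), with $q_m=\frac1m\sum_{n=1}^mp_n$ and $M=\tau/c$.

For FB, put $u=u_n=x_n$, $y=u-\lambda_n\nabla\tilde f(u)$ and $p=p_n=\mathrm{prox}_{\lambda_n\tilde g}y$. We use Lemma 1.2(i), the inequality $\|a-a'\|^2\ge(1-\kappa)\|a\|^2-\kappa^{-1}\|a'\|^2$, and $\lambda_nL-1+\kappa\le1-\kappa$. They give

$$\begin{aligned}\|y-z\|^2&\le\|u-z\|^2+2\lambda_n\big(\tilde f(z)-\tilde f(u)\big)+\tfrac{\lambda_n}L\big((1-\kappa)\|\nabla\tilde f(u)\|^2+\kappa^{-1}\|\nabla\tilde f(z)\|^2\big)\\&\le\|u-z\|^2+2\lambda_n(1+\kappa^{-1})\tilde f(z)-2\kappa\lambda_n\tilde f(u).\end{aligned}$$

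By Lemma 1.2(ii),

$$\|p-z\|^2\le\|y-z\|^2-\|p-y\|^2+2\lambda_n\big(\tilde g(z)-\tilde g(p)\big).$$

Also $\|p-u\|^2\le2\|p-y\|^2+4\lambda_n^2L\tilde f(u)$ and $\tilde f(p)\le2\tilde f(u)+L\|p-u\|^2$. Hence $G(p)+\|p-u\|^2$ is at most a constant times $\tilde f(u)+\tilde g(p)+\|p-y\|^2$. Since $u_{n+1}=(1-\rho_n)u+\rho_np$ with $\kappa\le\rho_n\le1$, (1.9) follows by convexity.

For DR, let $u=u_n$ be the centered $s_n$. Put $p=p_n=\mathrm{prox}_{\lambda\tilde g}u$, $u'=2p-u$, $y=\mathrm{prox}_{\lambda\tilde f}u'$ and $u''=2y-u'$. Lemma 1.2(ii) gives

$$\|u'-z\|^2\le\|u-z\|^2+4\lambda\big(\tilde g(z)-\tilde g(p)\big),\qquad\|u''-z\|^2\le\|u'-z\|^2+4\lambda\big(\tilde f(z)-\tilde f(y)\big).$$

As $u_{n+1}=\frac12(u+u'')$, we obtain

$$\|u_{n+1}-z\|^2\le\|u-z\|^2+2\lambda\big(G(z)-\tilde g(p)-\tilde f(y)\big)-\|y-p\|^2.$$

Now (1.9) follows from $p-u=(y-p)+\lambda\nabla\tilde f(y)$ and Lemma 1.2(i).

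For FISTA, put $u_{n+1}=x_n+t_n(x_{n+1}-x_n)$ and $\tau_n=2t_n/L$. Then $\sigma_{n+1}=2t_n^2/L$ and $\sigma_{n+1}x_{n+1}=\sigma_nx_n+\tau_nu_{n+1}$, so $x_n=\hat u_n$. Moreover, $y_n=(1-t_n^{-1})x_n+t_n^{-1}u_n$. Apply Lemma 1.2(iii) at $y_n$ with the comparison point $(1-t_n^{-1})x_n+t_n^{-1}z$, and multiply by $\sigma_{n+1}$. This gives (1.7) with $P_n=\sigma_nG(x_n)$ for $n\ge1$. Taking $z=0$ gives (1.8) with $M=1$.

For (iv) we follow [8, 18]. The sequence $\{p_n\}$ is bounded, and $G$ vanishes at its weak cluster points. Let $z,z'$ be two such points. By (1.7), $E_n(z)-E_n(z')$ converges, and hence so does $\langle u_n,z-z'\rangle$. By (iii), $\langle p_n,z-z'\rangle$ converges as well. Thus $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, and $z=z'$. □

Our counterexamples make the iterates follow a chain of quarter turns, a shape taken from Hundal's example [17]. Let $r>0$ and let $\{\xi_k\}_{k\ge0}$ be orthonormal. Split $\{0,1,2,\dots\}$ into consecutive blocks $J_k$ of lengths $N_k=2^{k+14}$, and put $\vartheta_k=\pi/(2N_k)$ and $r_0=r$. For $j=\min J_k+i\in J_k$ define

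$$\begin{gathered}z_j=r_j\big(\cos(i\vartheta_k)\xi_k+\sin(i\vartheta_k)\xi_{k+1}\big),\qquad a_j=-\sin(i\vartheta_k)\xi_k+\cos(i\vartheta_k)\xi_{k+1},\\ r_{j+1}=r_j/\cos\vartheta_k,\qquad\ell_j=r_j\tan\vartheta_k,\qquad\eta_j=10^{-4}2^{-j}r.\end{gathered}$$

We have $r_{j+1}^2=r_j^2+\ell_j^2$ and $\prod_k(\cos\vartheta_k)^{2N_k}\ge1-\sum_kN_k\vartheta_k^2\ge1-\frac1{3000}$. It follows that

$$z_{j+1}=z_j+\ell_ja_j,\qquad\langle a_j,z_j\rangle=0,\qquad\sum_j\ell_j^2\le\frac{r^2}{2500},\qquad r\le\|z_j\|\le1.01r.\tag{1.10}$$

Directly from the definitions,

$$\langle a_i,z_j\rangle\ge0\ \text{ if }i\le j,\qquad\langle a_i,z_j\rangle=0\ \text{ if }i\in J_k,\ j\in J_l,\ l\ge k+2.\tag{1.11}$$

The first points of any two distinct blocks are at distance at least $\sqrt2\,r$.

The next lemma is the main tool. Its hypotheses involve only sublevel sets of $G$, so we never have to compute an iterate or a value of $\mathrm{prox}_g$.

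**Lemma 1.4.** *To positive numbers $\varepsilon_0,\varepsilon_1,\dots$ one can assign positive numbers $\gamma_0,\gamma_1,\dots$, with $\gamma_j$ depending only on $L,\kappa,r,\varepsilon_0,\dots,\varepsilon_j$, so that the following holds. Suppose that a centered problem satisfies, for every $j$:*

(T1) *if $\|y\|\le3r$ and $G(y)\le\varepsilon_j$, then $\langle a_j,y\rangle\ge-\eta_j$;*

(T2) *there is $z_j'$ with $\|z_j'-z_j\|\le\eta_j$ and $G(z_j')\le\gamma_j$.*

*Run any of the three methods with $\|u_0-z_0\|\le r/20$. Then $\|u_n\|\ge9r/10$ for all $n$, and there are integers $m_j\to\infty$ with*

$$\|u_{m_j}-z_j\|\le r/10,\qquad\|\hat u_{m_j}-z_j\|\le r/5.$$

*In particular, $\{x_n\}$ does not converge strongly. For FB and DR, neither do its Cesàro means.*

*Proof.* It suffices to treat one method, since we can take the least of the three values of $\gamma_j$. Choose recursively the least integers $0=m_{-1}<m_0<m_1<\cdots$ such that

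$$\frac{4Mr^2}{\sigma_{m_j}}\le\min\{\varepsilon_j,\eta_j^2\},\qquad\frac{4r\sigma_{m_{j-1}}}{\sigma_{m_j}}\le\eta_j,$$

and put $\gamma_j=r\eta_j/\sigma_{m_j}$.

Note that $\|u_n\|\le2r$ for all $n$. Let $\tilde u_j$ be the mean of the points $u_n$, $m_{j-1}<n\le m_j$, with weights $\tau_{n-1}$. The choice of $m_j$ and (1.8) give

$$\|\tilde u_j-\hat u_{m_j}\|\le\eta_j,\qquad\|q_{m_j}-\hat u_{m_j}\|\le\eta_j,\qquad G(q_{m_j})\le\varepsilon_j.$$

Applying (T1) to $q_{m_j}$, we get $\langle a_j,\tilde u_j\rangle\ge-3\eta_j$. So there is $n_j\in(m_{j-1},m_j]$ with $\langle a_j,u_{n_j}\rangle\ge-3\eta_j$. By (1.10),

$$E_{n_j}(z_{j+1})=E_{n_j}(z_j)-2\ell_j\langle a_j,u_{n_j}\rangle+\ell_j^2\le E_{n_j}(z_j)+r\eta_j+\ell_j^2.\tag{1.12}$$

Put $n_{-1}=0$. For every $n$ we have $|E_n(z_j')-E_n(z_j)|\le8r\eta_j$. Summing (1.7) with $z=z_j'$ therefore gives

$$E_n(z_j)\le E_{n_{j-1}}(z_j)+17r\eta_j\qquad(n_{j-1}\le n\le m_j).\tag{1.13}$$

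Using (1.13) and (1.12) alternately, we obtain for $n_{j-1}\le n\le m_j$

$$\|u_n-z_j\|^2\le E_n(z_j)\le\frac{r^2}{400}+\sum_i\ell_i^2+18r\sum_i\eta_i\le\frac{r^2}{100}.$$

This range of $n$ contains $[m_{j-1},m_j]$. Hence $\|u_n\|\ge9r/10$ for all $n$, and both $u_{m_j}$ and $\tilde u_j$ lie within $r/10$ of $z_j$. The bound for $\hat u_{m_j}$ follows.

Taking for $j$ the first indices of the blocks shows that $\{\hat u_m\}$ is not Cauchy. By Lemma 1.3(iii), $\hat u_m=x_m$ for FISTA. For FB and DR, $\hat u_m$ differs from the Cesàro mean of $\{x_n\}$ by a term tending to $0$. This proves the last assertions. □

## 2. Main results

The conditions (1.6) remain in force. A starting point means $x_0$ for FB and FISTA, and $s_0$ for DR. We first allow all smooth convex data terms and then pass to least squares.

**Theorem 2.1.** *For $g\in\Gamma_0(H)$ the following are equivalent:*

(a) *$g$ has the Kadec–Klee property at every point of $\mathrm{dom}\,\partial g$;*

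(b) *$\mathrm{prox}_g$ is demicompact;*

(c) *for every $f\in\mathcal F_L$ with $S\ne\emptyset$, all three methods converge strongly to a solution from every starting point.*

*If these conditions fail, there is a single $f\in\mathcal F_L$ with $S\ne\emptyset$ for which each method has a ball of starting points from which it does not converge strongly, whatever parameters satisfying (1.6) are used.*

*Proof.* **Step 1.** We show that (a) and (b) are equivalent.

Assume (a). Let $\{y_n\}$ be bounded, put $x_n=\mathrm{prox}_gy_n$, and suppose that $v_n=y_n-x_n\to\bar v$. Along a subsequence, $x_n\rightharpoonup\bar x$. Since $v_n\in\partial g(x_n)$,

$$g(x_n)\le g(z)+\langle v_n,x_n-z\rangle\qquad(z\in H).$$

Weak lower semicontinuity gives $\bar v\in\partial g(\bar x)$ and, with $z=\bar x$, also $g(x_n)\to g(\bar x)$. Thus $x_n\to\bar x$ and $y_n\to\bar x+\bar v$ along the subsequence.

Assume (b). Let $\bar v\in\partial g(\bar x)$, $y_n\rightharpoonup0$ and $g(\bar x+y_n)\to g(\bar x)$. Then $\|y_n-\mathrm{prox}_{\tilde g}y_n\|^2\le2\tilde g(y_n)\to0$, so

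$$(I-\mathrm{prox}_g)(\bar x+\bar v+y_n)=\bar v+y_n-\mathrm{prox}_{\tilde g}y_n\to\bar v.$$

Every subsequence of $\{y_n\}$ therefore has a strongly convergent subsequence. Hence $y_n\to0$.

**Step 2.** We show that (a) implies (c). Center at the weak limit $\bar x\in S$ given by Lemma 1.3(iv). Then $p_n\rightharpoonup0$ and $0\le\tilde g(p_n)\le G(p_n)\to0$. So $g(\bar x+p_n)\to g(\bar x)$, and (a) gives $p_n\to0$. Lemma 1.3(iii) now yields (c).

**Step 3.** Suppose that (a) fails. Then there are $\bar v\in\partial g(\bar x)$, $r>0$ and $y_l\rightharpoonup0$ with $\|y_l\|\to4r$ and $\tilde g(y_l)\to0$.

Starting from $\theta_0=L/2$, define recursively

$$\varepsilon_j=\tfrac12\theta_j\eta_j^2,\qquad\gamma_j\text{ as in Lemma 1.4},\qquad\theta_{j+1}=\min\Big\{\frac{\theta_j}2,\frac{\gamma_j}{8r^2}\Big\}.$$

These numbers do not depend on the orthonormal sequence, which is still to be chosen. Take a decreasing sequence $\zeta_k>0$ such that

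$$\zeta_k\le\eta_j,\qquad\zeta_k+\tfrac L2\zeta_k^2\le\tfrac12\gamma_j\qquad(j\in J_k).$$

The projections of $y_l$ onto any fixed finite-dimensional subspace tend to $0$. The Gram–Schmidt process therefore gives a subsequence $\{y_{l_k}\}$ and an orthonormal sequence $\{\xi_k\}$ with

$$\|y_{l_k}-4r\xi_k\|\le\zeta_k,\qquad\tilde g(y_{l_k})\le\zeta_k.$$

Build $z_j$ and $a_j$ from $\{\xi_k\}$, and set

$$\tilde f(y)=\frac12\sum_j\theta_j\big(\langle a_j,y\rangle_-\big)^2,\qquad f(x)=\tilde f(x-\bar x)-\langle\bar v,x-\bar x\rangle.$$

Since $\sum\theta_j\le L$, we have $f\in\mathcal F_L$. Also $-\nabla f(\bar x)=\bar v$, so $\bar x\in S$. Condition (T1) holds by the choice of $\varepsilon_j$.

For $j\in J_k$ write $z_j=4r(s\xi_k+t\xi_{k+1})$, where $s,t\ge0$ and $s+t\le1$. Put $z_j'=sy_{l_k}+ty_{l_{k+1}}$. Then $\|z_j'-z_j\|\le\zeta_k$, and $\tilde g(z_j')\le\zeta_k$ by convexity. By (1.11), the terms of $\tilde f(z_j')$ with index at most $j$ contribute at most $\frac L2\zeta_k^2$. The other terms contribute at most $4r^2\theta_{j+1}\le\gamma_j/2$. So (T2) holds. Lemma 1.4 proves the last assertion of the theorem, and with it that (c) implies (a). □

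The function $f$ of Step 3 is not quadratic. For least squares, its one-sided terms have to be supplied by $g$ itself. The following condition makes this possible.

**Definition 2.2.** The function $g$ has an *infinite corner* if there are $\bar v\in\partial g(\bar x)$, $r>0$, an orthonormal sequence $\{c_i\}_{i\ge0}$ and vectors $\{c_i^*\}_{i\ge1}$ such that, with

$$Z=\{\tilde g=0\}=(\partial g)^{-1}(\bar v)-\bar x,$$

the following hold for every $i\ge1$:

(C1) the points $rc_0$, $4rc_i$ and $rc_0+4rc_i$ belong to $Z$;

(C2) $\langle\bar v,c_i\rangle=0$;

(C3) $\langle c_i^*,c_i\rangle=1$, $\langle c_i^*,c_j\rangle=0$ for $j\ne i$, and $\langle c_i^*,y\rangle\ge0$ for all $y\in Z$.

The model case is the vertex of the positive orthant of $\ell^2$.

**Theorem 2.3.** *Let $H$ be separable and let $g\in\Gamma_0(H)$ have an infinite corner. Then there are an injective Hilbert–Schmidt operator $A:H\to\ell^2$ with $\|A\|^2=L$ and a vector $b\in\ell^2$ with the following properties.*

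(i) *The point $\bar x$ is the unique minimizer of $\frac12\|Ax-b\|^2+g(x)$.*

(ii) *FB and FISTA do not converge strongly if $\|x_0-\bar x-rc_0\|\le r/20$. DR does not converge strongly if $\|s_0-\lambda\bar v-\bar x-rc_0\|\le r/20$.*

(iii) *From these starting points, the Cesàro means of FB and DR do not converge strongly either, and FB satisfies $\|x_n-\bar x\|\ge\frac67\|x_0-\bar x\|$ for all $n$.*

*Proof.* The even-numbered vectors $c_i$ will carry the points $z_j$. The odd-numbered ones will act as slack variables, which turn the inequalities $\langle a_j,y\rangle\ge0$ into linear equations.

**Step 1.** We construct the points $z_j'$.

Put $\xi_k=c_{2k}$ and build $z_j$ and $a_j$. For $j\in J_0$ we have $\langle a_j,\xi_0\rangle\le0$, so $z_j$ lies in the rectangle with vertices $0$, $r\xi_0$, $4r\xi_1$, $r\xi_0+4r\xi_1$. For $j\in J_k$ with $k\ge1$, it lies in the triangle with vertices $0$, $4r\xi_k$, $4r\xi_{k+1}$. Since $Z$ is convex and contains $0$, (C1) gives $z_j\in Z$.

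By (1.11), for each $i$ there are only finitely many $j\ge i$ with $\langle a_i,z_j\rangle\ne0$. Choose $\delta_i>0$ so that $2r\delta_i\le2^{-i-1}\eta_j/2$ for all these $j$. For $i\le j$ define

$$\pi_{ij}=\frac{\delta_i\langle a_i,z_j\rangle}{4r}\ge0,\qquad z_j'=\frac{z_j+\sum_{i\le j}\pi_{ij}\,4rc_{2i+3}}{1+\sum_{i\le j}\pi_{ij}},\qquad R_i=c_{2i+3}^*-\delta_ia_i.$$

The point $z_j'$ is a convex combination of points of $Z$, and $\|z_j'-z_j\|\le6r\sum_{i\le j}\pi_{ij}\le\eta_j$. Together with (C3), this gives

$$\tilde g(z_j')=0,\qquad\|z_j'-z_j\|\le\eta_j,\qquad\langle R_i,z_j'\rangle=0\quad(i\le j).\tag{2.1}$$

**Step 2.** We choose numbers $\theta_j,\varepsilon_j,\gamma_j$ recursively.

Given $\gamma_0,\dots,\gamma_{j-1}$, take $\theta_j>0$ with

$$\theta_j\|R_j\|^2\le2^{-j-2}L,\qquad2r^2\theta_j\|R_j\|^2\le2^{-j-1}\gamma_i\quad(i<j).\tag{2.2}$$

There is $\varepsilon_j>0$ such that

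$$\|y\|\le3r\ \text{ and }\ \tilde g(y)+\tfrac12\theta_j\langle R_j,y\rangle^2\le\varepsilon_j\quad\Longrightarrow\quad\langle a_j,y\rangle\ge-\eta_j.\tag{2.3}$$

Otherwise, weak compactness and weak lower semicontinuity would give $y\in Z$ with $\langle R_j,y\rangle=0$ and $\langle a_j,y\rangle\le-\eta_j$. This is impossible, since (C3) then gives $\delta_j\langle a_j,y\rangle=\langle c_{2j+3}^*,y\rangle\ge0$. Finally, let $\gamma_j$ be given by Lemma 1.4.

**Step 3.** We define $A$ and $b$.

Put $\varphi_0=\bar v$, and let $\{\varphi_l\}_{l\ge1}$ be an orthonormal basis of $H$ that contains every $c_i$, with $\varphi_1=c_1$. By (C2) and (1.11), each $\varphi_l$ is orthogonal to all but finitely many $z_j'$. So we can choose $\omega_l>0$ with

$$\omega_l\|\varphi_l\|^2\le2^{-l-2}L,\qquad\tfrac12\omega_l\langle\varphi_l,z_j'\rangle^2\le2^{-l-2}\gamma_j\quad\text{for all }j.\tag{2.4}$$

Let $Ay$ be the sequence whose entries are all the numbers $\sqrt{\theta_j}\langle R_j,y\rangle$ and $\sqrt{\omega_l}\langle\varphi_l,y\rangle$. Then $A$ is injective and Hilbert–Schmidt, and $\|A\|^2\le L$. Now increase $\omega_1$ until $\|A\|^2=L$. The second inequality in (2.4) is preserved, because $c_1$ is orthogonal to every $z_j'$.

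Since $\varphi_0=\bar v$, there is $b'\in\ell^2$ with $A^*b'=\bar v$. Put $b=A\bar x+b'$ and $f(x)=\frac12\|Ax-b\|^2$. Then $-\nabla f(\bar x)=\bar v$, so $\bar x\in S$. As $f$ is strictly convex, (i) follows.

**Step 4.** We apply Lemma 1.4.

After centering, $G(y)=\tilde g(y)+\frac12\|Ay\|^2$. Condition (T1) follows from (2.3). By (2.1), (2.2), (2.4) and $\|z_j'\|\le2r$,

$$G(z_j')=\frac12\sum_{i>j}\theta_i\langle R_i,z_j'\rangle^2+\frac12\sum_l\omega_l\langle\varphi_l,z_j'\rangle^2\le\frac{\gamma_j}2+\frac{\gamma_j}2.$$

So (T2) holds. Since $z_0=rc_0$, Lemma 1.4 gives (ii) and (iii). For the last inequality, note that $\|x_n-\bar x\|\ge\frac9{10}r$ and $\|x_0-\bar x\|\le\frac{21}{20}r$. □

For positively homogeneous regularizers, the failure can be arranged from the usual starting point $0$.

**Corollary 2.4.** *Let $H$ be separable, and let $g\in\Gamma_0(H)$ be nonnegative and positively homogeneous. Let $\bar v\in\partial g(0)$ and $C=\{x:g(x)=\langle\bar v,x\rangle\}$. Suppose that $C$ contains an orthonormal sequence $\{\psi_i\}_{i\ge0}$, and that there is a biorthogonal sequence $\{\psi_i^*\}$ with $\langle\psi_i^*,\cdot\rangle\ge0$ on $C$. Then $g$ has an infinite corner for which Theorem 2.3 applies to $x_0=0$ and to $s_0=0$.*

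*Proof.* The set $C=(\partial g)^{-1}(\bar v)$ is a closed convex cone. The numbers $g(\psi_i)=\langle\bar v,\psi_i\rangle$ are nonnegative and tend to $0$. After passing to a subsequence, we may assume that

$$g(\psi_{2i})=\nu_i\,g(\psi_{2i-1}),\qquad0\le\nu_i\le2^{-i}/200\qquad(i\ge1).$$

(If infinitely many of these numbers vanish, keep only those and take $\nu_i=0$.) Choose $r>0$ with $\|\bar v\|/(\kappa L)\le r/50$, and put

$$\bar x=r\psi_0+4r\sum_{i\ge1}\nu_i\psi_{2i-1},\quad c_0=-\psi_0,\quad c_i=\frac{\psi_{2i}-\nu_i\psi_{2i-1}}{\sqrt{1+\nu_i^2}},\quad c_i^*=\sqrt{1+\nu_i^2}\,\psi_{2i}^*.$$

The points $\bar x$, $\bar x+rc_0$, $\bar x+4rc_i$ and $\bar x+rc_0+4rc_i$ have nonnegative coefficients in $\{\psi_i\}$, so they lie in $C$. This gives $\bar v\in\partial g(\bar x)$ and (C1). The choice of $\nu_i$ gives (C2). Biorthogonality and $\langle c_i^*,\bar x\rangle=0$ give (C3). Finally, $\|\bar x+rc_0\|+\lambda\|\bar v\|\le r/25$. □

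In the other direction, a quadratic data term is even after centering, and this can replace compactness. The idea of comparing an orbit with its reflection is due to Bruck [10]. Okochi [20] extended it to gradient flows of functions that are even only up to a constant factor.

**Theorem 2.5.** *Let $g\in\Gamma_0(H)$. Suppose that for each pair $\bar v\in\partial g(\bar x)$ there are $K\ge1$ and $\nu\in(1,2]$ such that*

$$\tilde g(-ty)\le Kt^\nu\tilde g(y)\qquad(y\in H,\ 0<t\le1).\tag{2.5}$$

*Then, for every quadratic $f\in\mathcal F_L$ with $S\ne\emptyset$, all three methods converge strongly to a solution from every starting point.*

*Proof.* Center at the weak limit, so that $p_m\rightharpoonup0$. Since $\tilde f$ is a nonnegative quadratic form, $G$ also satisfies (2.5). By (1.7), $E_n(0)$ decreases to a limit $E_\infty$. For $n\le k\le m$, sum (1.7) from $n$ to $k-1$ with $z=-tp_m$ and expand the squares. This gives

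$$2t\langle u_k,p_m\rangle\le2t\langle u_n,p_m\rangle+E_n(0)-E_\infty+Kt^\nu\sigma_mG(p_m).\tag{2.6}$$

There are a constant $B$ and an infinite index set $I$ such that $\sigma_mG(p_m)\le B$ for $m\in I$. For FISTA, (1.8) allows us to take all $m\ge1$. For FB and DR, such a set exists because $\sigma_m=\tau m$ and $\sum G(p_m)<\infty$.

Fix $n$ and $t$. For FB and DR, take $k=m$ in (2.6) and use $u_m-p_m\to0$. For FISTA, average (2.6) over $n<k\le m$ with weights $\tau_{k-1}$. The resulting mean of the $u_k$ differs from $p_m=\hat u_m$ by a term tending to $0$. In every case,

$$2t\limsup_{m\in I}\|p_m\|^2\le E_n(0)-E_\infty+KBt^\nu.$$

Let $n\to\infty$, divide by $t$, and let $t\to0$. We get $p_m\to0$ along $I$. This finishes the proof for FISTA. For FB and DR, $\|u_m\|$ is nonincreasing, so the whole sequence tends to $0$. □

We now apply these results to the standard regularizers.

Say that *strong convergence holds for $g$* if all three methods converge strongly, from every starting point, on every solvable problem (1.1) with $f(x)=\frac12\|Ax-b\|^2$ and $\|A\|^2\le L$.

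Say that it *fails* if there is a uniquely solvable problem of this form, with $A$ injective and Hilbert–Schmidt and $\|A\|^2=L$, on which each method has a starting point from which it converges only weakly. It *fails from $0$* if these starting points can be taken to be $0$.

**Theorem 2.6.** *Let $1\le p<\infty$, and let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain.*

(i) *Let $H=\ell^2$ and $g(x)=\sum_i\big(w_i^+(x_i)_++w_i^-(x_i)_-\big)$, where $w_i^\pm\in[0,\infty]$, $w_i^++w_i^->0$ and $\infty\cdot0=0$. Strong convergence holds if $\liminf_i\min\{w_i^+,w_i^-\}>0$. Otherwise it fails from $0$.*

(ii) *Let $H=\ell^2$ and $g(x)=\sum_iw_i|x_i|^p$ with $0<w_i<\infty$. Strong convergence holds if $p>1$ or $\inf_iw_i>0$. Otherwise it fails from $0$.*

(iii) *Let $H=L^2(\Omega)$. For $g(x)=\int_\Omega|x|^p$, strong convergence holds if $p>1$ and fails from $0$ if $p=1$. It also fails from $0$ for the indicator function of $\{x\ge0\}$.*

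(iv) *Let $H=L^2(\Omega)$ and $g(x)=\int_\Omega|\nabla x|^p$, understood for $p=1$ as the total variation $TV(x)$. Strong convergence holds if $p>1$ or $d\le2$. Otherwise it fails from $0$.*

(v) *Let $H=L^2(\Omega)$ and $g(x)=\int_\Omega\phi(x)$, where $\phi\in\Gamma_0(\mathbb R)$ is finite and affine on some nondegenerate interval but not on all of $\mathbb R$. Then strong convergence fails. This includes box constraints and the Huber penalty.*

*Proof.* **Step 1.** We treat $p>1$.

In (ii)–(iv), the domain of $g$ is a linear subspace. On it, $g(x)=\int|Dx|^p$, where $D$ is linear and the integral is taken with respect to counting or Lebesgue measure. Let $\bar v\in\partial g(\bar x)$. If $y\notin\mathrm{dom}\,g$, then (2.5) is trivial. If $y\in\mathrm{dom}\,g$, then $t\mapsto g(\bar x+ty)$ is differentiable on $\mathbb R$, and its derivative at $0$ must be $\langle\bar v,y\rangle$. Hence

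$$\tilde g(y)=\int\Delta(D\bar x,Dy),\qquad\Delta(s,a)=|s+a|^p-|s|^p-p|s|^{p-2}s\cdot a.$$

For $a\ne0$, the ratio of $\Delta(s,a)$ to $(|s|+|a|)^{p-2}|a|^2$ lies between two positive constants. Indeed, by homogeneity we may assume $|s|+|a|=1$. The claim then follows from Taylor's formula for $|a|\le\frac14$, and from compactness and strict convexity for $|a|\ge\frac14$. Moreover, for $0<t\le1$,

$$(|s|+t|a|)^{p-2}t^2|a|^2\le t^{\min\{p,2\}}(|s|+|a|)^{p-2}|a|^2.$$

So (2.5) holds with $\nu=\min\{p,2\}$, and Theorem 2.5 applies.

**Step 2.** We prove (i), which contains the case $p=1$ of (ii).

Suppose that $\min\{w_i^+,w_i^-\}\ge w>0$ for all large $i$. Let $x^k\rightharpoonup\bar x$ and $g(x^k)\to g(\bar x)<\infty$. Write $g_N$ for the part of the sum over $i>N$. The part over $i\le N$ is weakly lower semicontinuous, so $\limsup_kg_N(x^k)\le g_N(\bar x)$. The right side tends to $0$ as $N\to\infty$. For large $N$ we have $g_N(x)\ge w(\sum_{i>N}x_i^2)^{1/2}$. Hence $x^k\to\bar x$, and Theorem 2.1 applies.

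In the remaining case, after changing the signs of some coordinates, there is an infinite set $I$ with $\sum_{i\in I}(w_i^+)^2<\infty$. Let $\psi_i$, $i\in I$, be the corresponding unit coordinate vectors, and put $\bar v=\sum_{i\in I}w_i^+\psi_i$. Then $g(\psi_i)=\langle\bar v,\psi_i\rangle$ and

$$g(x)-\langle\bar v,x\rangle\ge\sum_{i\in I}(w_i^++w_i^-)(x_i)_-.$$

So Corollary 2.4 applies with $\psi_i^*=\psi_i$.

**Step 3.** We complete (iii).

Take $\bar v=1$ for the $L^1$ norm and $\bar v=0$ for the constraint. In both cases $C=\{x\ge0\}$. Apply Corollary 2.4, taking for $\psi_i=\psi_i^*$ the normalized characteristic functions of disjoint sets of positive measure.

**Step 4.** We treat total variation for $d\le2$.

We use the following facts from [1]. The functional $TV$ is lower semicontinuous in $L^1(\Omega)$. The space $BV(\Omega)$ embeds compactly in $L^1(\Omega)$ and, for $d\le2$, continuously in $L^2(\Omega)$. If $T_N$ denotes truncation to $[-N,N]$, the coarea formula gives $TV(x)=TV(T_Nx)+TV(x-T_Nx)$.

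The Kadec–Klee property is known here (see [22]), and we include the short argument. Let $x^k\rightharpoonup\bar x$ and $TV(x^k)\to TV(\bar x)<\infty$. Then $x^k\to\bar x$ in $L^1$, so $T_Nx^k\to T_N\bar x$ in $L^2$. The facts above give

$$\limsup_k\|x^k-T_Nx^k\|_{L^2}\le C_\Omega\big(TV(\bar x)-TV(T_N\bar x)+\|\bar x-T_N\bar x\|_{L^1}\big).$$

The right side tends to $0$ as $N\to\infty$. Thus $x^k\to\bar x$ in $L^2$, and Theorem 2.1 applies.

**Step 5.** We treat total variation for $d\ge3$.

Choose balls $B_i$, with centers $o_i$ and radii $\varrho_i\le2^{-i}$, whose concentric doubles are disjoint and lie in $\Omega$. Fix a smooth vector field $\Phi$, compactly supported in the open ball of radius $2$, with $|\Phi|\le1$ and $\Phi(s)=s$ for $|s|=1$. Put

$$v_i=\mathrm{div}\big[\Phi((\cdot-o_i)/\varrho_i)\big].$$

These functions have disjoint supports, and $\|v_i\|^2=\varrho_i^{\,d-2}\|\mathrm{div}\,\Phi\|_{L^2}^2$. Since $d\ge3$, the series $\bar v=\sum_iv_i$ converges in $L^2(\Omega)$.

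By the dual definition of $TV$, every finite sum of distinct $v_i$ lies in the closed set $\partial TV(0)$. Hence so do $\bar v$ and each $\bar v-v_i$. The divergence theorem gives

$$\langle\bar v,1_{B_i}\rangle=\langle v_i,1_{B_i}\rangle=TV(1_{B_i})>0,$$

so $\psi_i=1_{B_i}/\|1_{B_i}\|$ belongs to $C$. For $x\in C$ we have $\langle\bar v-v_i,x\rangle\le TV(x)=\langle\bar v,x\rangle$, that is, $\langle v_i,x\rangle\ge0$. Corollary 2.4 applies with $\psi_i^*=v_i/\langle v_i,\psi_i\rangle$.

**Step 6.** We prove (v).

Let the constant $\bar v$ be the slope of $\phi$ on the given interval. Then $I=(\partial\phi)^{-1}(\bar v)$ is a nondegenerate closed interval different from $\mathbb R$, and $(\partial g)^{-1}(\bar v)$ consists of the functions with values in $I$. After a reflection, we may assume that $a=\min I$ exists. Take $\delta>0$ with $a+2\delta\in I$.

Choose disjoint subsets $\Omega_0,U_i,U_i'$ ($i\ge1$) of $\Omega$, of positive measure, with $|U_i|=|U_i'|$. Let $\{\chi_i\}_{i\ge0}$ be pairwise orthogonal functions of mean zero that take the values $\pm1$ on $\Omega_0$ and vanish elsewhere. Put $\bar x=a$ on $\bigcup_iU_i$ and $\bar x=a+\delta$ elsewhere.

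Let $c_0$ be the normalization of $\chi_0$. For $i\ge1$, let $c_i$ be the normalization of $\chi_i+1_{U_i}-1_{U_i'}$, and put $c_i^*=1_{U_i}/\langle1_{U_i},c_i\rangle$. With $r=\delta|\Omega_0|^{1/2}/5$ we have $|rc_0|+|4rc_i|\le\delta$ pointwise, and all the $c_i$ are nonnegative on $\bigcup_jU_j$. This gives (C1). Each $c_i$ has mean zero, which gives (C2). Every $y\in Z$ is nonnegative on $U_i$, and $c_j$ vanishes there for $j\ne i$, which gives (C3). Theorem 2.3 applies. □

We finally return to the viscosity algorithm.

**Corollary 2.7.** *In (1.5), let $\alpha_n\in[0,1)$ with $\sum\alpha_n<\infty$, and let $\lambda_n$ and $\rho_n=\mu_n/(1-\alpha_n)$ satisfy (1.6).*

(i) *Let $f\in\mathcal F_L$ and $S\ne\emptyset$. Suppose that $\mathrm{prox}_g$ is demicompact, or that $f$ is quadratic and $g$ satisfies the hypothesis of Theorem 2.5. Then (1.5) converges strongly to a solution for every $x_0$, every contraction $h$ and all errors with $\sum\|e_n\|<\infty$.*

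(ii) *If $\mathrm{prox}_g$ is not demicompact, there are $f\in\mathcal F_L$ with $S\ne\emptyset$ and $x_0\in H$ such that (1.5), with $h\equiv x_0$ and $e_n=0$, does not converge strongly. If $H$ is separable and $g$ has an infinite corner, then $f$ can be taken of the form $\frac12\|Ax-b\|^2$.*

*Proof.* The mappings $W_n=(1-\rho_n)I+\rho_nV_{\lambda_n}$ are nonexpansive and fix every point of $S$, and

$$x_{n+1}=\alpha_nh(x_n)+(1-\alpha_n)W_nx_n+e_n.$$

For $z\in S$ we have $\|x_{n+1}-z\|\le\|x_n-z\|+\alpha_n\|h(z)-z\|+\|e_n\|$. So $\{x_n\}$ is bounded, and the numbers $d_n=\|x_{n+1}-W_nx_n\|$ are summable. Let $\{x_n^N\}_{n\ge N}$ be the FB sequence with $x_N^N=x_N$ and $x_{n+1}^N=W_nx_n^N$. Then

$$\|x_n-x_n^N\|\le\sum_{k\ge N}d_k\qquad(n\ge N).\tag{2.7}$$

In (i), each $\{x_n^N\}$ converges strongly to a point of the closed set $S$. By (2.7), so does $\{x_n\}$.

For (ii), choose $N$ with $\sum_{k\ge N}\alpha_k\le\frac1{20}$. Carry out the construction of Theorem 2.1 or Theorem 2.3, decreasing $\gamma_0$ when it is chosen so that $N\tau\gamma_0\le\eta_0^2$. Center at $\bar x$ and start at $z_0$. Then $\|x_n\|\le r$ and $d_n\le2r\alpha_n$. By (1.9), convexity and induction,

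$$\|x_n-z_0'\|^2\le\eta_0^2+n\tau\gamma_0.$$

Hence $\|x_N-z_0\|\le3\eta_0\le r/20$. Lemma 1.4, applied to $\{x_n^N\}$, and (2.7) give $\|x_{N+m_j}-z_j\|\le r/5$ for all $j$. So $\{x_n\}$ is not Cauchy. □

**Remark 2.8.** Corollary 2.7 shows that, for a given $g$ and under (1.6), the condition $\sum\alpha_n=\infty$ in [14] can be dropped without losing strong convergence to some solution exactly when $\mathrm{prox}_g$ is demicompact. The indicator function of a closed affine subspace satisfies (2.5), so Theorem 2.5 also recovers the strong convergence of (1.3) for the problems treated in [4].

**Remark 2.9.** Theorem 2.1 is a characterization for all $g$. For least squares, our conditions decide the families in Theorem 2.6, but we do not claim that they decide every $g$. Also, the operator $A$ in Theorem 2.3 is constructed from $g$. Whether strong convergence can fail for a prescribed operator, such as a given convolution, is not settled here.
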